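\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Convergence Proof for the Perceptron with Dynamic Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panagiotakopoulos and Tsampouka bounded the number of updates of the
perceptron with dynamic margin (PDM) for every accuracy $0<\epsilon\le 1$.
We give a short proof of their theorem with all its constants. For
$\epsilon\ne 1/2$ the squared length of the weight vector per update, once
shifted by a constant, obeys a purely multiplicative recurrence. A single
telescoping product then covers both $\epsilon<1/2$ and $\epsilon>1/2$, while
$\epsilon=1/2$ reduces to a harmonic sum. The only analytic tools are
Bernoulli's inequality and $\ln x\le x-1$.
\end{abstract}

\renewcommand{\vec}[1]{\boldsymbol{#1}}

\section{Introduction}
The link between margin and generalization \cite{Vap} has prompted many
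attempts to obtain large margins from the perceptron \cite{Ros,Nov}, which by
itself only separates the data. A constant positive threshold in the update
condition guarantees up to half of the maximum margin \cite{DH,KM}. One can
come arbitrarily close to the maximum by changing the update, as in ROMMA
\cite{LL}, ALMA \cite{Gen} and the perceptrons with shrinking \cite{PT12}, or
by letting the threshold vary, as in the margitron \cite{PT08}.

The perceptron with dynamic margin (PDM) of Panagiotakopoulos and Tsampouka
\cite{PT11} is of the second kind, and the desired accuracy $\epsilon$ is its
only parameter. Their main result, Theorem~2 of \cite{PT11}, bounds the number
of its updates explicitly. Their proof, the only one we know of, treats three
ranges of $\epsilon$ by different means. For $\epsilon<1/2$ it rescales the
squared length of the weight vector by a fractional power of time and compares
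a sum of powers with an integral. For $\epsilon>1/2$ it starts afresh from a
second-order inequality, estimates the resulting correction term and compares
another sum with an integral. For $\epsilon=1/2$ it passes to a limit and
applies a separate lemma on a transcendental inequality. Moran et al.\
\cite{MNPY} later gave a very brief analysis of a related algorithm, the
$\infty$-perceptron. Its threshold, however, is a function of time designed to
make the estimate telescope. The threshold of PDM depends on the weight vector
and is not covered by their argument.

Here we prove the theorem of \cite{PT11} by removing the additive term from
the underlying recurrence before any power is introduced. The sums of powers,
the integrals and the second-order inequality then never arise. A direct
treatment of $\epsilon=1/2$ dispenses with the limit and the lemma.

Several ingredients are borrowed. Comparing an upper with a lower bound on the
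length of the weight vector is Novikoff's method \cite{Nov}. From \cite{PT11}
we keep the estimate for one update, the starting time $[\epsilon^{-1}]$ and
the final substitution of a crude bound into the inequality that produced it.
Shifting an affine recurrence by its fixed point is a textbook device; for a
version adapted to recurrences of Chung's type \cite{Chu} see the proof of
Theorem~2.1 in \cite{JLMQ}. Bounding a logarithm by a tangent is equally
standard. Our contribution is to notice that, in the right variable, the
recurrence of PDM has a fixed point which does not depend on time.

Section~2 describes the algorithm and the idea of the proof. The theorem is
proved in Sect.~3, and Sect.~4 concludes.

\section{Motivation of the Proof}
We use the notation of \cite{PT11}. The patterns $\vec y_1,\dots,\vec y_m$ are
the training vectors, augmented by a bias coordinate and multiplied by their
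labels. They are assumed linearly separable, so that
\[
R\equiv\max_k\|\vec y_k\| \qquad\text{and}\qquad
\gamma_{\rm d}\equiv\max_{\|\vec u'\|=1}\min_k\,\vec u'\cdot\vec y_k
\]
satisfy $R\ge\gamma_{\rm d}>0$. Let $\vec u$ be a unit vector attaining the
maximum directional margin $\gamma_{\rm d}$. We write $[x]$ for the integer
part of $x$.

Fix $0<\epsilon\le 1$. PDM starts from $\vec a_0=\vec 0$ and receives the
patterns in an arbitrary order, with repetitions. After $t$ updates it sets
\begin{equation}\label{update}
\vec a_{t+1}=\vec a_t+\vec y_k
\end{equation}
as soon as it meets a pattern with
\begin{equation}\label{dyn}
\vec a_t\cdot\vec y_k\le(1-\epsilon)\frac{\|\vec a_t\|^2}{t}\enspace,
\end{equation}
where the right-hand side is read as $0$ for $t=0$. Since $\vec a_t$ is a sum
of $t$ patterns,
\begin{equation}\label{norm}
\gamma_{\rm d}t\le\vec u\cdot\vec a_t\le\|\vec a_t\|\le Rt\enspace.
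\end{equation}
In particular, once no pattern satisfies (\ref{dyn}), the margin of
$\vec a_t/\|\vec a_t\|$ exceeds $(1-\epsilon)\gamma_{\rm d}$. The task is
therefore to bound $t$.

Condition (\ref{dyn}) suggests following $\|\vec a_t\|^2/t$ itself. Put
\[
s\equiv 1-2\epsilon\in[-1,1)\,,\qquad
K\equiv\frac{R^2}{\gamma_{\rm d}^2}\ge 1\,,\qquad
b_t\equiv\frac{\|\vec a_t\|^2}{\gamma_{\rm d}^2\,t}\quad(t\ge1)\enspace.
\]
Then (\ref{norm}) gives
\begin{equation}\label{range}
t\le b_t\le Kt\enspace.
\end{equation}
We shall see that $b_t-b_{t-1}\le(sb_{t-1}+K)/t$. For $s\ne0$ the right-hand
side vanishes at $b_{t-1}=-K/s$, whatever $t$ is. Measuring $b_t$ from that
point therefore makes the recurrence multiplicative.

\section{Theoretical Analysis}
Besides $\ln x\le x-1$ we use Bernoulli's inequality, which states that for
$0\le x<1$
\begin{equation}\label{bern}
(1-x)^{-p}\ge 1+px\ \ \text{if } p\ge0\,,\qquad
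(1-x)^{-p}\le 1+px\ \ \text{if } {-1}\le p\le0\enspace.
\end{equation}

\begin{theorem}[Panagiotakopoulos and Tsampouka \cite{PT11}]\label{main}
Suppose that PDM has made $t$ updates.
\begin{enumerate}
\item[(i)] If $\epsilon<1/2$, then
\[
t\le t_0\left(1-\frac{1}{1-2\epsilon}\frac{R^2}{\gamma_{\rm d}^2}\,t_0^{-1}
\right)^{\frac1{2\epsilon}},\quad
t_0\equiv[\epsilon^{-1}]\left(\frac{R}{\gamma_{\rm d}}\right)^{\frac1\epsilon}
\left(1+\frac{[\epsilon^{-1}]^{-1}}{1-2\epsilon}\right)^{\frac1{2\epsilon}}.
\]
\item[(ii)] If $\epsilon=1/2$, then
\[
t\le(1+e^{-1})\frac{R^2}{\gamma_{\rm d}^2}
\ln\left((1+e)\frac{R^2}{\gamma_{\rm d}^2}\right).
\]
\item[(iii)] If $\epsilon>1/2$, then
\[
t\le t_0\left(1-2(1-\epsilon)t_0^{1-2\epsilon}\right),\quad
t_0\equiv\frac{\epsilon(3-2\epsilon)}{2\epsilon-1}
\frac{R^2}{\gamma_{\rm d}^2}\enspace.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $2\le j\le t$, (\ref{update}) and (\ref{dyn}) give
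\[
\|\vec a_j\|^2\le\|\vec a_{j-1}\|^2
+2(1-\epsilon)\frac{\|\vec a_{j-1}\|^2}{j-1}+R^2
=(j+s)\frac{\|\vec a_{j-1}\|^2}{j-1}+R^2\enspace.
\]
After division by $\gamma_{\rm d}^2\,j$ this reads
\begin{equation}\label{rec}
b_j\le\Bigl(1+\frac sj\Bigr)b_{j-1}+\frac Kj\enspace.
\end{equation}

If $s=0$, we sum (\ref{rec}), use (\ref{range}), and apply $\ln x\le x-1$
first at $x=1-1/j$ and then at $x=t/((1+e)K)$:
\[
t\le b_t\le K\Bigl(1+\sum_{j=2}^t\frac1j\Bigr)\le K(1+\ln t)
\le K\ln\bigl((1+e)K\bigr)+\frac{t}{1+e}\enspace.
\]
Solving this linear inequality for $t$ gives (ii).

If $s\ne0$, (\ref{rec}) is the same as $b_j+K/s\le(1+s/j)(b_{j-1}+K/s)$, and
the factor $1+s/j$ is positive. Let $N=[\epsilon^{-1}]$. For $t\ge N$,
iteration and (\ref{range}) yield
\begin{equation}\label{prod}
t+\frac Ks\le K\Bigl(N+\frac1s\Bigr)\prod_{j=N+1}^t\Bigl(1+\frac sj\Bigr)
\enspace.
\end{equation}
By (\ref{bern}) we may replace each factor $1+s/j$ by $(1-1/j)^{-s}$. Indeed,
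for $s>0$ the product can only grow and its coefficient is positive. For $s<0$
the product can only shrink and its coefficient is at most zero, because $N=1$
and $1/s\le-1$. The new product telescopes, so
\begin{equation}\label{key}
t+\frac Ks\le K\Bigl(N+\frac1s\Bigr)\Bigl(\frac tN\Bigr)^{s}\enspace.
\end{equation}
We now read off (i) and (iii) for every positive number $t$ satisfying
(\ref{key}). As $K\ge1$, one such number is $N$, so the case $t<N$ is covered
too.

For $s>0$ the right-hand side of (\ref{key}) equals $t_0^{1-s}t^s$, with $t_0$
as in (i). Hence $t\le t_0$, and dividing (\ref{key}) by its right-hand side
gives
\[
\Bigl(\frac t{t_0}\Bigr)^{2\epsilon}\le 1-\frac{K}{s\,t_0^{1-s}t^s}
\le 1-\frac{K}{s\,t_0}\enspace,
\]
which is (i).

For $s<0$, (\ref{key}) says that $t\le(K/|s|)\bigl(1-(1+s)t^s\bigr)$; in
particular the bracket is positive. The $t_0$ of (iii) is at least $K/|s|$,
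since $\epsilon(3-2\epsilon)=1+(1-\epsilon)(2\epsilon-1)\ge1$. Hence
$t\le t_0$, and
\[
t\le t_0\bigl(1-(1+s)t^s\bigr)\le t_0\bigl(1-(1+s)t_0^s\bigr)\enspace,
\]
which is (iii). \qed
\end{proof}

The following remarks record by-products of the proof.

\begin{remark}
We used only that (\ref{dyn}) holds whenever an update is made. By
(\ref{norm}) this is also true of the perceptron with the fixed margin
condition $\vec a_t\cdot\vec y_k\le(1-\epsilon)\gamma_{\rm d}\|\vec a_t\|$
\cite{TST}. So, as noted in \cite{PT11}, the theorem applies to that algorithm
as well.
\end{remark}

\begin{remark}
For $\epsilon<1/2$ the iteration may start at any $1\le N\le t$ from the exact
value $b_N=\alpha_N^2KN$, where $\alpha_N\equiv\|\vec a_N\|/(RN)$. It then
gives $t\le(b_N+K/s)(t/N)^s$, that is,
\[
t\le N\left(\alpha_N\frac{R}{\gamma_{\rm d}}\right)^{\frac1\epsilon}
\left(1+\frac{\alpha_N^{-2}N^{-1}}{1-2\epsilon}\right)^{\frac1{2\epsilon}}.
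\]
This is the estimate on which the discussion of successive runs in \cite{PT11}
rests.
\end{remark}

\begin{remark}
The last step of the proof works for any $t_0\ge K/|s|$. Thus (iii) remains
true when the factor $\epsilon(3-2\epsilon)$ is deleted from $t_0$.
\end{remark}

\begin{remark}
For small $\epsilon$ the factor $[\epsilon^{-1}]$ in (i) can be replaced by a
constant. Let $0<s<1$. With $p=-s$ and $x=1/(j+s)$, (\ref{bern}) gives
$1+s/j\le\bigl((j+s)/(j-1+s)\bigr)^s$ for $j\ge1$. The derivation of
(\ref{prod}) is also valid for $N=1$, and multiplying the result by $s/K$ we
find
\[
1+\frac{st}{K}\le\prod_{j=1}^t\Bigl(1+\frac sj\Bigr)
\le\Bigl(1+\frac ts\Bigr)^s\le1+\Bigl(\frac ts\Bigr)^s\enspace,
\]
the last step by subadditivity of $x\mapsto x^s$. Therefore
$t^{1-s}\le Ks^{-1-s}$, or
\[
t\le(1-2\epsilon)^{-\frac{1-\epsilon}{\epsilon}}
\left(\frac{R}{\gamma_{\rm d}}\right)^{\frac1\epsilon}\enspace.
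\]
The first factor tends to $e^2$ as $\epsilon\to0$.
\end{remark}

\section{Conclusions}
All three bounds of Panagiotakopoulos and Tsampouka follow from the recurrence
(\ref{rec}) for the squared length of the weight vector per update. At
$\epsilon=1/2$ it is a harmonic sum, and at every other accuracy a constant
shift turns it into a product. The proof needs no auxiliary lemma and holds for
every order of presentation of the patterns. The same product also gives
sharper bounds for $1/2<\epsilon<1$ and for small $\epsilon$.

\end{document}
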